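# A short proof of global convergence for a filter SQP algorithm without a restoration phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Xue and Pu proposed a filter sequential quadratic programming (SQP) algorithm with no restoration phase. Their theorem says that it has an accumulation point which is a KKT point, a feasible point violating the Mangasarian-Fromovitz constraint qualification, or an infeasible stationary point of the constraint violation. We give a short, self-contained proof, based on one separating hyperplane and one threshold for the violation. We assume bounded iterates, bounded positive definite matrices and continuously differentiable functions; second derivatives are not needed. As in the original analysis, the upper bound on the violation and the violations stored in the filter must be positive. Two conventions guarantee this, and an example shows that the theorem fails if either is dropped.

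**Mathematical subject classification:** 65K05, 90C30.

**Key words:** filter, SQP, global convergence, Fritz John conditions.

## 1 Introduction

The problem under study is

$$
(\mathrm{NLP})\qquad \min f(x)\quad\text{s.t.}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\le 0,
$$

where $\mathcal E=\{1,\dots,m_1\}$, $\mathcal I=\{m_1+1,\dots,m\}$, and $f,c_i:\mathbb R^n\to\mathbb R$ are continuously differentiable.

Filter SQP methods were introduced by Fletcher and Leyffer [3], and their convergence was proved by Fletcher, Leyffer and Toint [4]. They call a restoration phase when the quadratic programming (QP) subproblem is inconsistent. Shen, Xue and Pu [11] removed this phase by using the modified subproblem of Burke and Han [1] and a line search on the constraint violation. A different filter method without a separate restoration phase is due to Gould, Loh and Robinson [6]. Our subject is the main result of [11], Theorem 3.14 there.

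The closest earlier proofs are those in [4] and [11]. They construct a feasible step from a pseudo-inverse and a Mangasarian-Fromovitz direction. Second-order estimates then give an interval of successful radii, whose upper end is proportional to the square root of the least violation in the filter. In [11] this takes twelve lemmas, followed by a separate argument for each of three possible behaviours of the algorithm. The recent analysis of a funnel method by Kiessling, Leyffer and Vanaret [8] also builds on [4] and assumes second derivatives. Gonzaga, Karas and Vanti [5] and Ribeiro, Karas and Gonzaga [10] derive convergence from an efficiency condition on the step, which has to be verified for each method.

Our proof makes three simplifications.

1. No step is constructed. Either a good step exists, or a separating hyperplane provides approximate Fritz John multipliers. Pseudo-inverses and active-set estimates disappear.
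2. The violation, the radius and the decrease of $f$ are all measured on one scale $\theta$. First-order estimates therefore suffice.
3. The three cases are replaced by one induction. If the theorem failed, every late iteration with violation below a fixed threshold would decrease $f$ and leave the filter unchanged.

Several ingredients are borrowed. Lemma 3.5 is a quantitative form of the classical separation argument for the Fritz John conditions [7, 9]. Lemma 3.6 is an efficiency condition in the spirit of [5, 10]. The quantity $\tau_k$, the observation that halving cannot skip a long interval of radii, and the idea behind parts (iii) and (iv) of the final proof come from [4]. The line search argument is the usual one of Armijo type, as in [1, 11]. None of these papers' results is assumed.

Section 2 states the algorithm, with two conventions that secure the positivity properties used in [11]. Section 3 proves the theorem. Section 4 shows that neither convention can be omitted.

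## 2 Algorithm

Let $\nabla c(x)$ be the matrix with columns $\nabla c_i(x)$, and put

$$
h(z)=\sum_{i\in\mathcal E}|z_i|+\sum_{i\in\mathcal I}\max\{0,z_i\},\qquad
V(x)=h(c(x)),\qquad
\ell(x,d)=h\big(c(x)+\nabla c(x)^Td\big).
$$

The function $\ell$ is continuous, it is convex in $d$, and $\ell(x,0)=V(x)$. We write $V_k=V(x_k)$ and $f_k=f(x_k)$.

**Definition 1.** A point $x$ is *stationary for $V$* if $d=0$ minimizes $\ell(x,\cdot)$.

This is the condition $0\in\partial V(x)$ of [11]. Indeed, by the chain rule [2, Theorem 2.3.10], the Clarke subdifferential of $V$ at $x$ and the subdifferential of $\ell(x,\cdot)$ at $0$ both equal $\nabla c(x)\,\partial h(c(x))$. By convexity, it suffices that $0$ be a local minimizer.

**Definition 2.** A feasible point $x$ is a *KKT point* if $\nabla f(x)+\nabla c(x)y=0$ for some $y$ with $y_i\ge0$ and $y_ic_i(x)=0$ for $i\in\mathcal I$. It satisfies *MFCQ* if the gradients $\nabla c_i(x)$, $i\in\mathcal E$, are linearly independent and some $z$ has $\nabla c_i(x)^Tz=0$ for $i\in\mathcal E$ and $\nabla c_i(x)^Tz<0$ for all active $i\in\mathcal I$. A feasible point that does not satisfy MFCQ is a *non-MFCQ point*.

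For $0<\sigma<\rho$, let $\tilde d$ attain

$$
\Phi(x_k,\sigma)=\min_{\|d\|_\infty\le\sigma}\ell(x_k,d).
$$

Set $\bar r=c_{\mathcal E}(x_k)+\nabla c_{\mathcal E}(x_k)^T\tilde d$ and, componentwise, $\bar s=\max\{0,c_{\mathcal I}(x_k)+\nabla c_{\mathcal I}(x_k)^T\tilde d\}$. The subproblem is

$$
\begin{cases}
\min & q(d)=\nabla f(x_k)^Td+\frac12d^TB_kd\\
\text{s.t.} & c_{\mathcal E}(x_k)+\nabla c_{\mathcal E}(x_k)^Td=\bar r,\\
& c_{\mathcal I}(x_k)+\nabla c_{\mathcal I}(x_k)^Td\le\bar s,\qquad \|d\|_\infty\le\rho.
\end{cases}\tag{2.1}
$$

The vector $\tilde d$ is feasible for (2.1), and every feasible $d$ satisfies

$$
\ell(x_k,d)\le\Phi(x_k,\sigma)\le V_k.\tag{2.2}
$$

When $\Phi(x_k,\sigma)=0$, the constraints of (2.1) are exactly $\ell(x_k,d)=0$ and $\|d\|_\infty\le\rho$. The predicted and actual reductions are $\Delta q(d)=-q(d)$ and $\Delta f(d)=f_k-f(x_k+d)$.

**Definition 3.** A point $x$ is *acceptable* to the pair $(V_l,f_l)$ if

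$$
(1+\gamma_1)V(x)\le V_l\qquad\text{or}\qquad f(x)+\gamma_2V(x)<f_l.\tag{2.3}
$$

The filter $\mathcal F_k$ is a finite set of such pairs. We denote by $\tau_k$ the least first component of a pair in $\mathcal F_k$, with $\tau_k=+\infty$ if $\mathcal F_k$ is empty.

**Algorithm 2.1** (Shen, Xue and Pu [11]).

*Step 1. Initialization.* Choose $x_0$, $B_0$, $\eta,\gamma_1,\gamma_2\in(0,\frac12)$, $\gamma\in(0,0.1)$, $r\in(0,1)$, $\mathcal U_0>0$, $0<\rho_{\min}<\bar\rho$ and $\rho\in[\rho_{\min},\bar\rho]$. Take $\mathcal F_0=\emptyset$; if $V_0>0$, then $\mathcal F_0=\{(V_0,f_0)\}$ is also allowed. Set $k=0$.

*Step 2. Trial.* Choose $\sigma\in(\gamma\rho,\rho)$. Compute $\Phi=\Phi(x_k,\sigma)$ and the solution $d$ of (2.1). If $\rho\ge\rho_{\min}$, store $d_s=d$ and $\Phi_s=\Phi$.

*Step 3. Termination.* Stop if $V_k=0$ and $d=0$, or if $\Phi=V_k>0$.

*Step 4. New iterate.*

4.1. If $\Phi=0$, accept the trial and set $x_{k+1}=x_k+d$, provided that

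- (a) $V(x_k+d)\le\mathcal U_k$;
- (b) $x_k+d$ is acceptable to every pair in $\mathcal F_k\cup\{(V_k,f_k)\}$;
- (c) $\Delta q(d)\le0$ or $\Delta f(d)\ge\eta\Delta q(d)$.

If one of these tests fails, halve $\rho$ and return to Step 2.

4.2. If $\Phi>0$, put $a_k=V_k-\Phi_s$ and $x_{k+1}=x_k+t_kd_s$, where $t_k$ is the first $t\in\{1,r,r^2,\dots\}$ with

$$
V(x_k+td_s)\le V_k-\eta ta_k.\tag{2.4}
$$

*Step 5. Filter and upper bound.* If a trial was accepted with $\Delta q(d)\le0$, add $(V_k,f_k)$ to the filter. If Step 4.2 was used, set $\mathcal U_{k+1}=V_{k+1}$ when $V_{k+1}>0$, and $\mathcal U_{k+1}=V_k/2$ when $V_{k+1}=0$. In all other respects the filter and the bound are unchanged.

*Step 6. Update.* Choose $B_{k+1}$, replace $\rho$ by $\min\{\max\{2\rho,\rho_{\min}\},\bar\rho\}$, increase $k$ by one and go to Step 2.

**Remark 1.** The analysis in [11] needs $\mathcal U_k>0$ and $\tau_k>0$ (see Lemmas 3.9 and 3.13 there). We have fixed two conventions accordingly.

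- The bound $\mathcal U_k$ is declared positive in [11], but the update $\mathcal U_{k+1}=V_{k+1}$ gives zero if the line search reaches a feasible point. Our Step 5 differs only in that event.
- Definition 2 and Remark 1 of [11] make the initial filter empty, whereas Step 1 there inserts $x_0$. We allow both readings, except that a feasible $x_0$ is not inserted.

Thus every run of the original algorithm with $\mathcal U_k>0$ and $\tau_k>0$ for all $k$ is a run of Algorithm 2.1. We also keep dominated pairs in the filter, since deleting them affects neither test (b) nor $\tau_k$.

As in [4], an iteration is *$f$-type* if it accepts a trial with $\Delta q(d)>0$. Let $\mathcal A$ be the set of iterations that add a pair to the filter, and $\mathcal L$ the set of those that use Step 4.2. Every completed iteration is of exactly one of these three kinds. Steps 4 and 5 give

$$
\mathcal U_k>0,\qquad V_k\le\mathcal U_k\ \ (k\ge1),\qquad \mathcal U_{k+1}\le V_k-\eta t_ka_k\ \ (k\in\mathcal L).\tag{2.5}
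$$

When $V_{k+1}=0$, the last inequality holds because $\eta t_ka_k\le V_k/2$. In particular, $\{\mathcal U_k\}_{k\ge1}$ is nonincreasing.

## 3 Global convergence

The following assumptions, which are implied by those of [11], hold throughout this section.

**(A1)** The iterates $x_k$ lie in a compact set $S$.

**(A2)** The functions $f$ and $c_i$ are continuously differentiable on $\mathbb R^n$.

**(A3)** Each $B_k$ is symmetric positive definite, and $\|B_k\|_2\le M$ for all $k$.

All model errors are bounded by the nondecreasing function

$$
e(\rho)=\max_{x\in S,\ \|d\|_\infty\le\rho}\Big\{|f(x+d)-f(x)-\nabla f(x)^Td|+\|c(x+d)-c(x)-\nabla c(x)^Td\|_1+\tfrac12M\|d\|_2^2\Big\}.
$$

The gradients are uniformly continuous on compact sets, so $e(\rho)/\rho\to0$ as $\rho\to0$. Since $h$ is $1$-Lipschitz in the $\ell_1$ norm, for all $k$ and $\|d\|_\infty\le\rho$ we have

$$
\begin{aligned}
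V(x_k+d)&\le\ell(x_k,d)+e(\rho),\\
\Delta f(d)&\ge\Delta q(d)-e(\rho),\\
\Delta q(d)&\ge-\nabla f(x_k)^Td-e(\rho).
\end{aligned}\tag{3.1}
$$

The first three lemmas show that the algorithm is well defined.

**Lemma 3.1.** *A trial with $\Phi=0$ is accepted if, for some $\theta>0$,*

$$
2e(\rho)\le\theta\le\min\{\mathcal U_k,\tau_k,\Delta q(d)\}.
$$

**Proof.** By (2.2) and (3.1), $V(x_k+d)\le\theta/2$. This gives (a), and it gives the first inequality of (2.3) for every pair in $\mathcal F_k$. Also $\Delta f(d)\ge\Delta q(d)-\theta/2\ge\Delta q(d)/2$, which gives (c). Finally, $\Delta f(d)\ge\theta/2>\gamma_2V(x_k+d)$, so $x_k+d$ is acceptable to $(V_k,f_k)$. $\square$

**Lemma 3.2.** *For each $a>0$ there is $\bar t>0$, independent of $k$, such that Step 4.2 ends with $t_k\ge\bar t$ whenever $a_k\ge a$.*

**Proof.** By (2.2), (3.1) and the convexity of $\ell(x_k,\cdot)$,

$$
V(x_k+td_s)\le V_k-ta_k+e(t\bar\rho),\qquad 0<t\le1.
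$$

Choose $\bar t\in\{1,r,r^2,\dots\}$ with $e(\bar t\bar\rho)\le(1-\eta)a\bar t$. Then $t=\bar t$ satisfies (2.4). $\square$

**Lemma 3.3.** *Every iteration is finite and has $\tau_k>0$. If the algorithm stops, then $x_k$ is a KKT point or an infeasible stationary point of $V$.*

**Proof.** If $V_k=0$ and $d=0$, the optimality conditions of (2.1) are the KKT conditions of (NLP). If $\Phi=V_k>0$, then $0$ is a local minimizer of $\ell(x_k,\cdot)$. This proves the last assertion. For the first we use induction. Suppose that $\tau_k>0$, as is true for $k=0$, and that iteration $k$ does not stop.

If $V_k>0$, then $\Phi(x_k,\sigma)>0$ for small $\sigma$, so there are only finitely many halvings. If Step 4.2 is reached, then $a_k>0$ because the stored trial passed Step 3, and Lemma 3.2 applies. Clearly $\tau_{k+1}\ge\min\{\tau_k,V_k\}>0$.

If $V_k=0$, then in every trial $\Phi=0$, the origin is feasible for (2.1), and $d\ne0$. Strict convexity of $q$ gives $\Delta q(d)>0$, so no pair is added. Let $d^0$ and $\rho^0$ belong to the first trial. At radius $\rho\le\rho^0$ the vector $(\rho/\rho^0)d^0$ is feasible, so by convexity

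$$
\Delta q(d)\ge\theta:=(\rho/\rho^0)\Delta q(d^0)>0.
$$

Since $e(\rho)=o(\rho)$, Lemma 3.1 gives acceptance once $\rho$ is small. $\square$

We now measure the error in the Fritz John conditions. Let $Y$ be the compact set of $(y_0,y)\in\mathbb R\times\mathbb R^m$ with $y_0\ge0$, $y_{\mathcal I}\ge0$ and $\|(y_0,y)\|_\infty=1$. Define the continuous nonnegative function

$$
\omega(x)=V(x)+\min_{(y_0,y)\in Y}\Big\{\|y_0\nabla f(x)+\nabla c(x)y\|_1+|y^Tc(x)|\Big\}.
$$

**Lemma 3.4.** *If $\omega(x)=0$, then $x$ is a KKT point or a non-MFCQ point.*

**Proof.** The point $x$ is feasible, and some $(y_0,y)\in Y$ has $y_0\nabla f(x)+\nabla c(x)y=0$ and $y^Tc(x)=0$. Hence $y_i=0$ for the inactive inequalities. If $y_0>0$, then $x$ is a KKT point. Suppose that $y_0=0$ and MFCQ holds. Multiplying $\nabla c(x)y=0$ by the vector $z$ of Definition 2 gives $y_{\mathcal I}=0$. Linear independence then gives $y_{\mathcal E}=0$, contrary to $(y_0,y)\in Y$. $\square$

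The next lemma replaces the construction of a feasible descent step.

**Lemma 3.5.** *Let $R,\theta>0$, $V(x)\le\theta$ and $\omega(x)\ge3\theta+3/R$. Then there is a vector $p$ with*

$$
\|p\|_\infty\le R\theta,\qquad \ell(x,p)=0,\qquad \nabla f(x)^Tp\le-2\theta.
$$

**Proof.** Otherwise the compact convex set

$$
\big\{\big(2\theta+\nabla f(x)^Tp,\ c(x)+\nabla c(x)^Tp\big):\|p\|_\infty\le R\theta\big\}
$$

misses the closed convex cone $\{(z_0,z):z_0\le0,\ z_{\mathcal E}=0,\ z_{\mathcal I}\le0\}$. Strict separation and normalization give $(y_0,y)\in Y$ such that, with $g=y_0\nabla f(x)+\nabla c(x)y$,

$$
2\theta y_0+y^Tc(x)+g^Tp>0\qquad\text{whenever }\|p\|_\infty\le R\theta.
$$

Minimizing over $p$ and using $y_0\le1$, we get $R\theta\|g\|_1<2\theta+y^Tc(x)$. Moreover, $y^Tc(x)\le V(x)\le\theta$ by the definition of $Y$. Hence $\|g\|_1<3/R$ and $|y^Tc(x)|<2\theta$. It follows that $\omega(x)<3\theta+3/R$, a contradiction. $\square$

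**Lemma 3.6.** *For each $\epsilon>0$ there is $\delta>0$ with the following property. Suppose that iteration $k$ does not stop, $\omega(x_k)\ge\epsilon$, $\theta>0$ and*

$$
V_k\le\theta\le\min\{\delta,\mathcal U_k,\tau_k\}.
$$

*Then iteration $k$ is $f$-type and $f_k-f_{k+1}\ge\eta\theta$.*

**Proof.** Put $R=6/\epsilon$. Choose $\delta>0$ so small that every $\theta\in(0,\delta]$ satisfies

$$
\theta\le\epsilon/6,\qquad R\theta/\gamma\le\rho_{\min},\qquad e(2R\theta/\gamma)\le\theta/2.
$$

Lemma 3.5 provides a vector $p$ at $x_k$, and (3.1) gives $\Delta q(p)\ge2\theta-e(R\theta)\ge\theta$.

Consider any trial with $\rho\ge R\theta/\gamma$. It has $\rho>\sigma>R\theta\ge\|p\|_\infty$. Thus $\Phi=0$, the vector $p$ is feasible for (2.1), and $\Delta q(d)\ge\Delta q(p)\ge\theta$. Such a trial does not lead to Step 4.2. If it is accepted, the iteration is $f$-type and (c) gives $f_k-f_{k+1}\ge\eta\theta$.

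Some such trial is accepted. Indeed, the first radius is at least $\rho_{\min}\ge R\theta/\gamma$, halving cannot skip the interval $[R\theta/\gamma,\,2R\theta/\gamma)$, and Lemma 3.1 guarantees acceptance in that interval. $\square$

**Theorem 3.7.** *Let (A1)–(A3) hold. Either Algorithm 2.1 stops at a KKT point or an infeasible stationary point of $V$, or it generates an infinite sequence. In the latter case, some accumulation point is a KKT point, a non-MFCQ point, or an infeasible stationary point of $V$.*

**Proof.** By Lemma 3.3, we may assume that the sequence is infinite. Suppose that no accumulation point is of the three stated kinds. By Lemma 3.4, $\omega$ is positive at every accumulation point. By compactness, there are $\epsilon>0$ and $k_0\ge1$ with $\omega(x_k)\ge\epsilon$ for all $k\ge k_0$. Take $\delta$ from Lemma 3.6 and define the threshold

$$
\theta_0=\min\{\delta,\tau_{k_0}\}>0.
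$$

*(i) For all $k\ge k_0$, we have $\tau_k\ge\theta_0$ and*

$$
V_k\le\theta_0\quad\Longrightarrow\quad k\text{ is }f\text{-type and }f_k-f_{k+1}\ge\eta\min\{\theta_0,\mathcal U_k\}.\tag{3.2}
$$

If $\tau_k\ge\theta_0$, then (3.2) follows from (2.5) and Lemma 3.6 with $\theta=\min\{\theta_0,\mathcal U_k\}$. Hence $(V_k,f_k)$ can enter the filter only if $V_k>\theta_0$, and so $\tau_{k+1}\ge\theta_0$. Induction proves the claim. In particular, $V_k>\theta_0$ for all $k\ge k_0$ in $\mathcal L\cup\mathcal A$.

*(ii) The set $\mathcal L$ is finite.* Suppose not. By (2.5), $\eta t_ka_k\le\mathcal U_k-\mathcal U_{k+1}\to0$ along $\mathcal L$. Lemma 3.2 then forces $a_k\to0$ along $\mathcal L$. The stored trial has $\sigma>\gamma\rho_{\min}$, so

$$
\ell(x_k,d)\ge\Phi_s=V_k-a_k\qquad\text{for }\|d\|_\infty\le\gamma\rho_{\min}.
$$

At an accumulation point $x^*$ of $\{x_k\}_{k\in\mathcal L}$, this yields $\ell(x^*,d)\ge V(x^*)\ge\theta_0$ for all such $d$. Thus $x^*$ is an infeasible stationary point of $V$, which was excluded.

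*(iii) The set $\mathcal A$ is finite.* Suppose not, and take a subsequence of $\mathcal A$ along which $(V_k,f_k)$ converges, say with $V_k\to V^*\ge\theta_0$. Let $l<k$ be consecutive large indices in it. By (ii), $x_k$ passed test (b) in iteration $k-1$. At that time $(V_l,f_l)$ was either the current pair or a member of the filter. Therefore

$$
(1+\gamma_1)V_k\le V_l\qquad\text{or}\qquad f_k+\gamma_2V_k<f_l.
$$

One of these holds infinitely often, and its limit gives $V^*\le0$, a contradiction.

*(iv) Conclusion.* By (ii) and (iii), all late iterations are $f$-type. Hence $\mathcal U_k$ is eventually a positive constant, and $f_k$ is eventually decreasing. Since $f$ is bounded on $S$, we have $f_k-f_{k+1}\to0$. By (3.2), $V_k>\theta_0$ for all large $k$. The inequality $f_{k+1}+\gamma_2V_{k+1}<f_k$ therefore fails for large $k$, and test (b) forces $(1+\gamma_1)V_{k+1}\le V_k$. Thus $V_k\to0$, contradicting $V_k>\theta_0$. $\square$

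## 4 Numerical example

The following example, computed exactly, shows that each convention in Remark 1 is needed. Let $\psi$ be a smooth function with $\psi(v)=10$ for $v\le-\frac32$ and $\psi(v)=0$ for $v\ge-1$. With $x=(u,v)$, consider

$$
\min\ f(x)=-v-\psi(v)\qquad\text{s.t.}\qquad c(x)=u^2+v^2-2-\psi(v+1)\le0.
$$

Take $B_k=I$, $\rho_{\min}=1$, $\bar\rho=2$, $\mathcal U_0=2$, initial radius $2$, and $\sigma=\rho/8$ in every trial. All radii are then powers of $2$.

Suppose first that a run reaches $(1,-\frac23)$ and thereafter rejects every infeasible trial point. Consider an iterate $x_k=(1,v)$ with $-\frac23\le v<1$, so that $c(x_k)<0$ and $\Phi=0$. From $q(d)\le q(0)$ we get $0\le d_2\le2$. Hence the $\psi$-terms vanish at $x_k+d$, and $f(x_k+d)\ge-3$.

If the linearized constraint is active at $d$, then $d\neq0$ and $c(x_k+d)=\|d\|_2^2>0$, so the trial is rejected. Otherwise $d=(0,\min\{\rho,1\})$. For small $\rho$ the second alternative occurs, and the trial point is feasible and accepted. Thus $u$ stays equal to $1$, while $v$ increases by dyadic amounts from $-\frac23$ and never reaches $1$.

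The sequence is therefore infinite and converges to a feasible point $(1,v^*)$. There $\nabla f=(0,-1)$ and $\nabla c=(2,2v^*)$, so MFCQ holds and the KKT conditions fail. The conclusion of Theorem 3.7 is false for such a run, although all the assumptions of [11] on the functions, iterates and matrices hold. It remains to produce such runs.

**(a) A zero upper bound.** Start at $(1,-\frac53)$, where $V=\frac{16}9$ and $\nabla c=(2,-\frac{10}3)$. The first trial has $\sigma=\frac14$, $\Phi=\frac49$ and $d=(0,1)$. Step 4.2 takes $t=1$ and reaches the feasible point $(1,-\frac23)$. The unmodified rule $\mathcal U_1=V_1$ gives $\mathcal U_1=0$, after which every infeasible trial point is rejected.

**(b) A feasible point in the filter.** Keep Step 5 as stated, but start at the feasible point $(1,-\frac83)$ and insert its pair $(0,-\frac{22}3)$ in the filter. The first trial has $d=(0,1)$. It is accepted, since $\Delta f=1$, $\Delta q=\frac12$ and the new violation is $\frac{16}9<\min\{\mathcal U_0,1/\gamma_2\}$. The next iteration is the line search described in (a), and it reaches $(1,-\frac23)$. All later trial points have $f\ge-3>-\frac{22}3$, so the initial pair rejects every infeasible one.
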